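# POLYNOMIAL-TIME APPROXIMATE INFERENCE OF REWARD MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward machines are usually inferred by searching for an automaton that fits the data, although the intended task may have no small exact representation. The STARM distance suggests another goal: find a machine of a prescribed size that is close to the task. We give a polynomial-time approximation algorithm for this problem. We assume a known finite environment, machines that read whole transitions, reward queries at feasible histories, and a lower bound on the size of the task's advantages. The task may otherwise be any bounded history-dependent reward. The algorithm returns a deterministic machine with at most $K$ states. Up to a chosen additive error, its distance is within a factor $O(T)$ of the best possible, where $T$ is the effective horizon. For episodic tasks the factor is $O(\sqrt T)$. When the task is given as an explicit machine, a second algorithm approximates the optimal worst-case regret within $O(T)$ using $2K$ states. With only $K$ states, losing less than a factor $K/8$ in regret is NP-hard. We also show that the inference guarantee cannot extend to machines that read only coarse labels, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

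## 1 INTRODUCTION

Reward machines (RMs) describe history-dependent tasks by finite automata (Toro Icarte et al., 2018). When the machine is unknown, it is typically inferred by constraint solving, state merging or local search (Toro Icarte et al., 2019; Xu et al., 2020). The available guarantees concern tasks that some finite machine represents exactly. A task specified by a person or by a neural reward model need not be of this kind.

Anonymous (2027) introduced STARM, a distance between tasks that ignores their representation, and proposed using it as an objective for approximate inference. That work computes the distance between two given machines. It leaves open whether the distance can be minimized. There are exponentially many transition structures, and one wrong transition can affect every later reward.

We show that approximate minimization takes polynomial time, provided the environment is known and machines read whole transitions. Below, $T$ is the effective horizon and additive errors are omitted.

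- From reward queries to an arbitrary bounded task whose advantages are not too small, we find a $K$-state machine whose STARM distance is $O(T)$ times the optimum over $K$-state machines. For episodic tasks, or with an added step counter, the factor is $O(\sqrt T)$ (Theorem 1). The factors do not depend on $K$ or on the size of the environment.
- From an explicit machine, we find a $2K$-state machine whose worst-case regret is $O(T)$ times the optimum over $K$-state machines (Theorem 2).
- Under standard complexity assumptions, the regret result needs extra states, and the inference result needs access to transitions (Theorem 3).

To our knowledge, no earlier polynomial-time method returns an RM of a prescribed size that competes with the best such machine on an arbitrary task.

Both algorithms cluster histories by the task that remains after them, and then let one history stand for each cluster. The difficulty is in the second step. The resulting machine moves between representatives, so it can spend all its time where the clustering is poor. We give two rules for choosing representatives that keep these errors from compounding.

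Appendix A discusses earlier work and the sources of our tools.

## 2 PRELIMINARIES

**Setting.** The environment is a known finite Markov decision process $(\mathcal S,\mathcal A,P,\mu_0,\gamma)$, and $H=1/(1-\gamma)$. A *transition* is a triple $e=(s,a,s')$ with $P(s'\mid s,a)>0$. Histories $h_t=(s_0,a_0,\dots,s_t)$ are always feasible, and $hw$ is the history $h$ followed by the continuation $w$. We fix a stationary full-support reference policy $\pi_{\rm ref}$. Expectations are under $\pi_{\rm ref}$ unless another policy is named.

**Tasks.** A task assigns a reward $r(h_t)\in[0,1]$ to every history with $t\ge1$. The return of a history-dependent policy is $J(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}r(h_t)$. A *reward query* at $h$ returns $r(h)$, or an independent sample in $[0,1]$ with that mean.

A task is *episodic of length $n$* if an absorbing sink is entered at time $n$, no reward is paid afterwards, and every other state can occur at only one time.

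**Reward machines.** An RM $(U,u_0,\delta,R)$ in state $u$ reads a transition $e$, pays $R(u,e)\in\mathbb R$ and moves to $\delta(u,e)$. A *label machine* is an RM that reads only a label $L(s')$ of the state entered. Anonymous (2027) mainly uses label machines, and notes that the comparison theory also covers the general form.

**STARM.** Let $A(h,a)$ be the advantage of action $a$ after $h$ under $\pi_{\rm ref}$, discounted from the end of $h$. For a task, $|A|\le H$. Let $\|\cdot\|$ be the norm of $L_2(\nu)$, where
$$\nu(h_t,a)=(1-\gamma)\gamma^t\Pr(h_t)\,\pi_{\rm ref}(a\mid s_t).$$
The STARM distance between rewards with advantages $A$ and $B$ is
$$d=\big\|A/\|A\|-B/\|B\|\big\|,$$
with the zero vector normalized to zero. For a fixed target, $d(\mathcal R)$ is its distance to the machine $\mathcal R$, and $d^*_K$ is the infimum of $d(\mathcal R)$ over RMs with at most $K$ states.

**Regret.** Write $\operatorname{rng}J=\max_\pi J(\pi)-\min_\pi J(\pi)$, which is a seminorm. Following Skalse et al. (2024) and Anonymous (2027),
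$$\operatorname{Reg}(J_1,J_2)=\max_{(i,j)\in\{(1,2),(2,1)\}}\ \sup_{J_j(\pi')\ge J_j(\pi)}\frac{J_i(\pi)-J_i(\pi')}{\operatorname{rng}J_i},$$
where a term with zero range counts as zero. We define $\operatorname{Reg}(\mathcal R)$ and $\operatorname{Reg}^*_K$ as we did for $d$.

## 3 APPROXIMATING TASKS BY REWARD MACHINES

### 3.1 Inference from reward queries

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. The input is an environment, an integer $K\ge1$, numbers $\varepsilon,\sigma,\beta\in(0,1)$, and reward queries to any task with $\|A\|\ge\sigma$. Let $T=\lceil CH\ln(2H/(\varepsilon\sigma))\rceil$. With probability at least $1-\beta$, the algorithm returns*

*(a) an RM $\mathcal R$ with at most $K$ states and $d(\mathcal R)\le C\,T\,d_K^*+\varepsilon$;*

*(b) an RM $\mathcal R'$ with at most $KT+1$ states and $d(\mathcal R')\le C\sqrt T\,d_K^*+\varepsilon$.*

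*If the task is episodic of length $n$, one can take $T=n$, and $\mathcal R'$ has at most $K$ states. The running time and the number of queries are polynomial in the size of the environment, $K$, $H$, $1/\varepsilon$, $1/\sigma$ and $\log(1/\beta)$.*

The parameter $\sigma$ appears because STARM is scale invariant, while queries may be noisy. No separation between machine states and no lower bound on their visitation probabilities is assumed.

The proof also gives proper learners for ordinary automata under arbitrary label errors. Here $\mathrm{opt}$ is the least error in the class being learned.

**Corollary 1.** *Given membership queries to an arbitrary language, one can find the following in polynomial time, with high probability.*

*(a) A $K$-state deterministic automaton with error $O(T^2)\,\mathrm{opt}+\varepsilon$, when letters are uniform and length $t$ has probability $(1-\gamma)\gamma^t$. Here $T=O(H\ln(2H/\varepsilon))$.*

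*(b) A width-$K$ read-once branching program, in the given variable order, with error $O(n)\,\mathrm{opt}+\varepsilon$ on uniform words of length $n$.*

Appendix B contains the proofs for this section.

### 3.2 From tasks to clusterings

The *residual* of a history $h$ ending in $s$ is the function $f_h(w,a)=A(hw,a)$. It belongs to $L_2(\nu_s)$, where $\nu_s$ is defined like $\nu$ but starts at $s$. For histories with the same last state, set
$$\rho(h,h')=\|f_h-f_{h'}\|_{L_2(\nu_s)}\le 2H.$$

A *$K$-clustering* gives every history an index $c(h)\in\{1,\dots,K\}$ and a bounded radius $b(h)\ge0$. The *cell* of $h$ consists of the histories with the same last state and the same index. We require
$$\rho(h,h')\le b(h)+b(h')\qquad\text{whenever $h$ and $h'$ share a cell.}\tag{1}$$
The cost of the clustering is
$$\operatorname{cost}=\sum_{t\ge0}\gamma^t\,\mathbb E\,b(h_t)^2.$$

A $K$-state machine has at most $K$ residuals at each environment state. If it is close to the target, a cheap clustering therefore exists, and $k$-means can find one.

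**Lemma 1.** *Let $\Delta=d_K^*\|A\|$ and $\eta\in(0,1)$. Given an oracle for $\rho$ with additive error $\eta$, one can construct in polynomial time a $K$-clustering that, with probability at least $0.99$, satisfies*
$$\operatorname{cost}=O\big(T\Delta^2+H^3\gamma^T+H\eta\big)\qquad\text{for every }T\ge1.$$
*Its radii are at most $4H$, and evaluating $c(h)$ and $b(h)$ takes at most $K$ oracle calls.*

### 3.3 From clusterings to machines

A clustering is not an automaton, because one transition can send two members of a cell to different cells. We resolve this by choosing a *representative* history in each cell.

The machine stores an index. Together with the current environment state, the index identifies a representative $y$. On reading $e=(s,a,s')$, the machine pays $A(y,a)$ and moves to index $c(ye)$. We renumber the indices at each environment state so that histories of length zero have index $1$, the initial machine state.

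Along transitions $e_1,e_2,\dots$, the machine follows the histories
$$x_0=(s_0),\qquad y_t=\text{the representative of the cell of }x_t,\qquad x_{t+1}=y_te_{t+1}.\tag{2}$$
Its reward has mean zero under $\pi_{\rm ref}$ at every step. Its advantage is therefore $\hat A(h_t,a)=A(y_t,a)$.

The cost controls radii under the law of $h_t$, whereas the machine encounters the law of $x_t$. Bounding the radius at $x_t$ by the radius at $h_t$ plus the error made so far loses a factor of two at each step. The following rules avoid this loss.

**Representatives with cheap futures.** Put $q=2b^2$. For a random continuation $w_j$ of length $j$, define
$$\psi(h)=q(h)+2\sum_{j\ge1}\gamma^j\,\mathbb E\,q(hw_j).$$
We choose representatives with small $\psi$. Replacing a history by its representative then barely increases this measure of the cost still to come.

**Lemma 2.** *Suppose that every history $x$ of length zero, and every one-step extension $x$ of a representative, lies in a cell whose representative $y$ satisfies $\psi(y)\le\psi(x)+\eta$. Then for every $T\ge1$,*
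$$\|A-\hat A\|^2\le T(4\operatorname{cost}+H\eta)+4H^2\gamma^T.$$

**Random representatives.** If the machine knows the time, we can draw new representatives at every step. This preserves the law of the history, and the squared errors add up to a constant factor.

**Lemma 3.** *For each $t<T$ and each cell of positive probability at time $t$, draw an independent representative from the law of $h_t$ conditioned on that cell. Let the machine use these representatives at time $t$ and pay zero from time $T$ on. Then*
$$\mathbb E\,\|A-\hat A\|^2\le 8\operatorname{cost}+H^2\gamma^T.$$

### 3.4 Regret guarantees

A small STARM distance can hide differences on rare histories that determine worst-case regret (Anonymous, 2027, Proposition 2). Reward queries cannot find such histories efficiently, since a task may pay only after one secret action sequence. We therefore assume here that the target is an explicit machine, which may be large.

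**Theorem 2.** *Let the target be an explicit RM with rewards in $[0,1]$ and $\operatorname{rng}J>0$, with all input numbers rational. Given $K\le K'$, a deterministic polynomial-time algorithm returns an RM $\mathcal R$ with at most $K'$ states such that, for every integer $T\ge1$,*
$$\operatorname{Reg}(\mathcal R)\le\theta\left(32\,T\operatorname{Reg}_K^*+\frac{16H^2\gamma^T}{\operatorname{rng}J}\right),\qquad\theta=\frac{K'+1}{K'+1-K}.$$
*For an episodic task of length $n$, the bound is $32\,\theta n\operatorname{Reg}^*_K$.*

Taking $K'=2K$ gives $\theta<2$, and taking $K'=K$ gives $\theta=K+1$. The comparison is with all $K$-state machines, including those that cannot be obtained by merging states of the target.

If $\operatorname{Reg}^*_K=0$, letting $T\to\infty$ shows that the output has zero regret. Trying $K=K'=1,2,\dots$ thus finds a smallest task-equivalent RM in any stochastic environment.

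## 4 LIMITS OF APPROXIMATION

**Theorem 3.** *The following hold for explicit episodic targets of length $3$, with $\gamma=1/2$.*

*(a) For every fixed $K\ge2$ and every $\alpha<K/8$, it is NP-hard to find a $K$-state RM with regret at most $\alpha\operatorname{Reg}^*_K$.*

*(b) Fix $p\ge1$, and suppose the target is promised to be at distance zero from a $K$-state label machine. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm finds a label machine with at most $K^p$ states and distance at most $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

At this episode length, part (a) and Theorem 2 show that the best factor for regret with $K$ states is $\Theta(K)$, unless $\mathrm P=\mathrm{NP}$. Doubling the states makes it constant. For STARM, Theorem 1 gives a constant factor with no extra states, so STARM is the easier objective in this respect.

Part (b) adapts a classical colouring reduction. It explains why our machines read transitions. Both parts are proved in Appendix C.

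## 5 DISCUSSION AND LIMITATIONS

STARM can serve as an objective for inference with provable guarantees. A clustering of residual tasks can be turned into a deterministic machine of the same size, at a loss polynomial in the horizon. The same principle applies to worst-case regret.

We have not shown that the factors $T$ and $\sqrt T$ are optimal, and we do not know whether a horizon-free factor is possible. The bounds are informative when the best error is small compared with the reciprocal of these factors.

Theorem 1 needs queries at chosen histories and does not apply to a fixed set of trajectories. Its guarantee concerns STARM rather than worst-case regret. The output machines depend on environment states, so they need not transfer between environments as label machines do. We have not optimized the running times, and we report no experiments.

## A RELATED WORK

**Reward machine inference.** Xu et al. (2020) prove convergence when the task is given by a machine, and Corazza et al. (2022) allow noisy rewards around such a machine. Sample bounds for regular decision processes assume a finite-state target and depend on a distinguishability parameter (Ronca & De Giacomo, 2021; Deb et al., 2024). The objective and the question studied here come from Anonymous (2027).

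**Learning automata with errors.** The algorithm of Angluin (1987) has been extended to random persistent errors (Ron & Rubinfeld, 1995) and to a bounded number of adversarial errors (Angluin et al., 1997). Closest to Theorem 1 is Gopalan et al. (2012), who build branching programs from representative prefixes when the residuals have a small cover. A target that is close to a small machine on average need not have such a cover. Clustering is also a long-standing heuristic for extracting automata from networks (Omlin & Giles, 1996).

**Linear models.** Tensor-train truncation loses a square-root factor in the length (Oseledets, 2011), and Theorem 1(b) is an analogue for deterministic machines. Agnostic learners are known for matrix product states (Bakshi et al., 2024; Cedillo Vayson de Pradenne & Cotler, 2026). These methods return models whose memory is a vector rather than one of $K$ states.

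**State abstraction.** Approximate aggregation bounds the loss from merging uniformly similar states (Ferns et al., 2004; Abel et al., 2016). Even-Dar & Mansour (2003) give a bicriteria algorithm for finding a small partition of this kind. Theorem 2 instead competes with every machine of low regret. Hardness of minimization under partial specifications goes back to Pfleeger (1973) and Pitt & Warmuth (1993).

**Tools.** The projection inequality in Appendix B.3 is a form of the quantum union bound of Gao (2015). Linking per-step clusters by conditional transition probabilities resembles marginal quantization (Bally & Pagès, 2003). The rounding in Appendix B.5 is the filtering method of Lin & Vitter (1992), with points ordered by a value function instead of by radius.

## B ADDITIONAL THEORY

### B.1 Proof of Lemma 1

We use the following result (Ahmadian et al., 2017). Given a finite metric space, one can choose $K$ of its points in polynomial time so that the sum of squared distances to the nearest chosen point is within an absolute constant factor of the minimum.

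*Proof.* Let $m(h_t)=(1-\gamma)\gamma^t\Pr(h_t)$, so that $\operatorname{cost}=H\,\mathbb E_m b^2$.

*A cheap set of centers exists.* Take a $K$-state machine with advantage $B$, scaled so that $\|B\|=\|A\|$ if $B\neq0$. Then $\|A-B\|$ is $\|A\|$ times its STARM distance. Clip $B$ to $[-H,H]$, which does not increase $\|A-B\|$. The residual $g_h$ of the clipped function depends only on the last state of $h$ and on the machine state. For every $t$,
$$\gamma^t\,\mathbb E\|f_{h_t}-g_{h_t}\|^2=(1-\gamma)\sum_{j\ge t}\gamma^j\,\mathbb E\,(A-B)(h_j,a_j)^2\le\|A-B\|^2.$$
The left side is also at most $4H^2\gamma^t$.

Let $\kappa$ be the infimum of $\mathbb E_m\min_k\|f_h-p_{s,k}\|^2$, where $s$ is the last state of $h$ and the $p_{s,k}$ range over $K$ functions per state with values in $[-H,H]$. Summing over $t$ and taking the infimum over machines gives
$$H\kappa\le T\Delta^2+4H^3\gamma^T.\tag{3}$$

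*Finding centers.* Draw $N$ histories from $m$. Fix centers that attain $\kappa$ to within $\eta$. For polynomial $N$, Hoeffding's inequality shows that their empirical mean squared distance is at most $\kappa+2\eta$ with high probability. Move each center to the nearest sampled residual with the same last state. This at most doubles its distance to each such sample.

Add $3\eta$ to the oracle's estimate for each pair of distinct samples with the same last state. The result lies between $\rho+2\eta$ and $\rho+4\eta$, so it satisfies the triangle inequality. Run the $k$-means algorithm separately for each last state. We obtain sampled histories $z_{s,k}$ whose empirical mean squared $\rho$-distance is $O(\kappa+\eta)$. A reachable state with no sample receives a fixed default history as its center.

There are at most $(N+1)^{K|\mathcal S|}$ ways to select the sample positions used as centers. For each selection, the remaining samples are independent of the centers, and each loss is at most $4H^2$. Omitting the selected samples changes the empirical mean by $O(H^2K|\mathcal S|/N)$. For polynomial $N$, Hoeffding's inequality and a union bound therefore give
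$$\mathbb E_m\min_k\rho(h,z_{s,k})^2=O(\kappa+\eta).$$

*The clustering.* Let $c(h)$ be the index of the center with the least estimated distance, and let $b(h)$ be that estimate plus $\eta$. Then $b(h)\ge\rho(h,z_{s,c(h)})$, which gives (1). Also $b(h)\le\min_k\rho(h,z_{s,k})+2\eta\le4H$. Hence $\operatorname{cost}=O(H\kappa+H\eta)$, and (3) completes the proof. □

### B.2 Proof of Lemma 2

*Proof.* Let $V=\psi+q$, so that $V(h)=2\sum_{j\ge0}\gamma^j\,\mathbb E\,q(hw_j)$. Then
$$\psi(h)-q(h)=\gamma\,\mathbb E\,V(he),\qquad \mathbb E\,V(x_0)=4\operatorname{cost}.$$
Consider the process (2). By (1) and the hypothesis on $\psi$,
$$\begin{aligned}\rho(x_t,y_t)^2&\le q(x_t)+q(y_t)\\&=V(x_t)-\psi(x_t)+q(y_t)\\&\le V(x_t)-\gamma\,\mathbb E[V(x_{t+1})\mid y_t]+\eta.\end{aligned}$$
Since $V$ is bounded, the discounted sum telescopes:
$$\sum_t\gamma^t\,\mathbb E\,\rho(x_t,y_t)^2\le4\operatorname{cost}+H\eta.\tag{4}$$

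For $t\le j$, define
$$D_{t,j}=A(x_te_{t+1}\cdots e_j,a_j)-A(y_te_{t+1}\cdots e_j,a_j).$$
Because $y_te_{t+1}=x_{t+1}$, we have
$$A(h_j,a_j)-\hat A(h_j,a_j)=\sum_{t=0}^jD_{t,j}.$$
Given the past, the continuation after time $t$ has the reference law from $s_t$. Therefore
$$(1-\gamma)\sum_{j\ge t}\gamma^j\,\mathbb E\,D_{t,j}^2=\gamma^t\,\mathbb E\,\rho(x_t,y_t)^2.$$
For $j<T$, Cauchy–Schwarz gives $(\sum_tD_{t,j})^2\le T\sum_tD_{t,j}^2$. These times contribute at most $T$ times (4) to $\|A-\hat A\|^2$. The times $j\ge T$ contribute at most $4H^2\gamma^T$. □

### B.3 Proof of Lemma 3

*Proof.* We first show that orthogonal projections $P_1,\dots,P_j$ on a real Hilbert space satisfy
$$\langle\phi,\phi-P_j\cdots P_1\phi\rangle\le2\sum_{t=1}^j\|(I-P_t)\phi\|^2.\tag{5}$$
Put $\phi^0=\phi$ and $\phi^t=P_t\phi^{t-1}$, and call the left side $\Gamma$. By Cauchy–Schwarz and Pythagoras,
$$\Gamma=\sum_t\langle(I-P_t)\phi,(I-P_t)\phi^{t-1}\rangle\le\Big(\sum_t\|(I-P_t)\phi\|^2\Big)^{1/2}\big(\|\phi\|^2-\|\phi^j\|^2\big)^{1/2}.$$
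Also $\|\phi\|^2-\|\phi^j\|^2=2\Gamma-\|\phi-\phi^j\|^2\le2\Gamma$. This proves (5).

*Resampling prefixes.* Work in $L_2$ of the reference law on trajectories. Let $P_t$ be conditional expectation given the cell of $h_t$ and the continuation $(a_t,s_{t+1},\dots)$. The cell determines $s_t$, and the continuation is independent of $h_t$ given $s_t$. Thus $P_t$ is the Markov kernel that resamples $h_t$ within its cell and keeps the continuation. It preserves the reference law.

Let $Z_0$ be the actual trajectory. Obtain $Z_t$ from $Z_{t-1}$ by replacing its length-$t$ prefix with the time-$t$ representative of that prefix's cell. No replacement is needed at time zero, where a cell contains at most one history. The length-$t$ prefix of $Z_t$ is then $y_t$.

The time-$t$ representatives are independent of $Z_0,\dots,Z_{t-1}$. So $(Z_t)$ is a Markov chain with kernels $P_t$, and every $Z_t$ has the reference law.

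*The error.* Let $\phi_j$ map a trajectory to $A(h_j,a_j)$. At time $j<T$ the target has advantage $\phi_j(Z_0)$ and the machine has advantage $\phi_j(Z_j)$. By (5),
$$\mathbb E\big(\phi_j(Z_0)-\phi_j(Z_j)\big)^2=2\langle\phi_j,\phi_j-P_j\cdots P_1\phi_j\rangle\le4\sum_{t=1}^j\|(I-P_t)\phi_j\|^2.$$
Let $h_t'$ be an independent copy of $h_t$ within its cell. A variance is half the mean squared difference of two independent copies, so (1) gives
$$(1-\gamma)\sum_{j\ge t}\gamma^j\|(I-P_t)\phi_j\|^2=\tfrac12\gamma^t\,\mathbb E\,\rho(h_t,h_t')^2\le2\gamma^t\,\mathbb E\,b(h_t)^2.$$
The times $j<T$ therefore contribute at most $8\operatorname{cost}$. Later times contribute at most $H^2\gamma^T$. □

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix an inverse-polynomial accuracy $\eta$, to be chosen at the end.

*Oracles.* An advantage is a difference of bounded expectations, which truncated rollouts estimate to any inverse-polynomial accuracy. To estimate $\rho(h,h')^2$, sample $(w,a)$ from $\nu_s$ and estimate the two advantages. With polynomially many queries, each call to $A$ or $\rho$ is accurate to $\eta$ except with exponentially small probability.

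We use fresh randomness for each new argument and store the answer. This is equivalent to drawing a table of answers in advance. For the analysis, correct the inaccurate entries and condition on the corrected table. With high probability the algorithm reads no entry that was corrected. We may therefore treat the oracles as deterministic and accurate, and apply Lemma 1.

*Machine (a).* The function $q$ is now computable, so rollouts estimate $\psi$ to within $\eta/4$. We store these estimates too.

Start with no representatives. A *candidate* is a history of length zero or a one-step extension of a current representative. Make a candidate the representative of its cell if the cell has none, or if this lowers the estimated $\psi$ by more than $\eta/2$. Repeat until no such candidate remains.

Since $0\le\psi=O(H^3)$, there are $O(K|\mathcal S|H^3/\eta)$ updates. Each increases the maximum representative length by at most one. At termination the hypothesis of Lemma 2 holds.

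*Machine (b).* For each $t<T$, draw $N'$ fresh histories of length $t$, and take the first one in each cell. In a cell with no sample, the machine pays zero and moves arbitrarily.

Extending each sample to an infinite sequence yields the ideal machine of Lemma 3. The two machines agree until the ideal one enters a cell missed by the first $N'$ samples. The cell entered at time $t$ has the reference law and is independent of the time-$t$ samples. The probability of ever entering a missed cell is thus at most
$$\sum_{t<T}\sum_{\text{cells}}p(1-p)^{N'}\le TK|\mathcal S|/N',$$
where $p$ is the probability of the cell at time $t$. For polynomial $N'$, this adds at most $\eta$ to the expected squared error. The machine has states $(t,k)$ for $t<T$ and one absorbing state.

*Rewards.* In both machines, use the estimates of $A(y,a)$ and subtract their mean under $\pi_{\rm ref}$. The rewards are then exactly the machine's advantages, and each is within $2\eta$ of its ideal value.

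*Conclusion.* Combine Lemmas 1–3, using Markov's inequality for (b). With probability at least $3/4$, the respective machines satisfy
$$\|A-\hat A\|^2=O(T^2\Delta^2+\xi)\quad\text{and}\quad\|A-\hat A\|^2=O(T\Delta^2+\xi),$$
where $\xi=TH^3\gamma^T+TH\eta$. We have $T\gamma^T\le2He^{-T/(2H)}$. The stated $T$ and a small enough $\eta$ therefore make the $O(\xi)$ term at most $(\varepsilon\sigma/4)^2$.

Repeat the procedure $O(\log(2/\beta))$ times. Estimate each squared error to within $(\varepsilon\sigma/4)^2$ by sampling from $\nu$, and keep the best machine of each kind. Finally,
$$d\le2\|A-\hat A\|/\|A\|.$$
Substituting $\Delta=d_K^*\|A\|$ and $\|A\|\ge\sigma$ gives both bounds.

*Episodic tasks.* Residuals at the sink are zero. Take $T=n$, and use zero as the center at the sink in (3). All terms containing $\gamma^T$ then disappear. The environment state determines $t$, so machine (b) stores only $k$. □

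*Proof of Corollary 1.* The bounds on $\|A-\hat A\|^2$ use only that $A$ is bounded and can be evaluated, and that the competitor has at most $K$ residuals per environment state. Let actions be letters, and omit the centering and normalization.

For (a), use one environment state and let $A(h,a)$ indicate that $h$ is in the language. For (b), let the environment count letters, set $\gamma=1-1/(n+1)$, and let $A$ be that indicator at length $n$ and zero elsewhere. The machine's outputs are values of $A$, so they are Boolean. Squared distance is the error probability, multiplied in (b) by $(1-\gamma)\gamma^n=\Theta(1/n)$. □

### B.5 Proof of Theorem 2

We first express regret through the range seminorm.

**Lemma 4.** *Let $J,J'$ be returns of RMs with $\operatorname{rng}J>0$, and put $D=\min_{\lambda\ge0}\operatorname{rng}(J-\lambda J')/\operatorname{rng}J$. Then $D/2\le\operatorname{Reg}(J,J')\le2D$.*

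*Proof.* If $\operatorname{rng}J'=0$, both quantities equal one. Otherwise scale both ranges to one and put $G=\operatorname{rng}(J-J')$. Since $|1-\lambda|\le\operatorname{rng}(J-\lambda J')$, we have $D\le G\le2D$. A policy change that does not lower one return lowers the other by at most $G$. Hence $\operatorname{Reg}\le G$.

For the lower bound, assume $G>0$. The pairs $(J(\pi)-J(\pi'),\,J'(\pi)-J'(\pi'))$ form a compact convex symmetric set $Q\subseteq[-1,1]^2$, because returns are linear on the occupancy polytope of the joint product. Choose $(x,y)\in Q$ with $x-y=G$. After exchanging the tasks and negating if necessary, $|y|\le x$.

If $y\le0$, then $\operatorname{Reg}\ge x\ge G/2$. If $y>0$, mix $(x,y)$ with a point $(x',-1)\in Q$ to obtain
$$\left(\frac{x+yx'}{1+y},\,0\right)\in Q.$$
The first coordinate is at least $G/2$. □

Let $J_h$ be the return from the end of $h$, as a function of the continuation policy. For any two machines, any policy $\pi$ and any time $t$,
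$$\gamma^t\,\mathbb E_\pi\operatorname{rng}(J_{h_t}-J'_{h_t})\le\operatorname{rng}(J-J').\tag{6}$$
To see this, compare two policies that follow $\pi$ until time $t$. One then maximizes $J_{h_t}-J'_{h_t}$, and the other minimizes it.

*Proof of Theorem 2.* Let $X$ be the reachable product of the environment and the target, and let $X_s$ be its states over $s$. For $x,y\in X_s$, we now set
$$\rho(x,y)=\operatorname{rng}(J_x-J_y)\le2H.$$
This is computed by solving two MDPs on the product with two copies of the target.

*A linear program.* For $x,y\in X_s$, introduce variables $o_y\ge0$, $z_{xy}\ge0$ and $W(x)$. Write $\ell(x)=\sum_yz_{xy}\rho(x,y)$. Minimize $\mathbb E\,W(x_0)$ subject to
$$\sum_{y\in X_s}o_y\le K,\qquad\sum_{y\in X_s}z_{xy}=1,\qquad z_{xy}\le o_y,$$
$$W(x)\ge\ell(x)+\gamma\,\mathbb E[W(x')\mid x,a]\quad\text{for all }x,a.$$
Call the optimum $\Lambda$. For fixed $z$, the least objective is $\max_\pi\mathbb E_\pi\sum_t\gamma^t\ell(x(h_t))$, where $x(h)$ is the product state reached by $h$.

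*Bounding the optimum.* Take any $K$-state machine $\mathcal R'$. By Lemma 4, we can scale its return $J'$ so that
$$\Delta:=\operatorname{rng}(J-J')\le2\operatorname{Reg}(\mathcal R')\operatorname{rng}J.$$
For each $s$ and each state $u$ of $\mathcal R'$, set $o_y=1$ at a point $y\in X_s$ minimizing $\operatorname{rng}(J_y-J'_{s,u})$. Assign every $x$ to its nearest such point. The triangle inequality gives
$$\ell(x(h))\le2\operatorname{rng}(J_h-J'_h).$$
Apply (6) for $t<T$ and the bound $\ell\le2H$ for $t\ge T$. Taking the infimum over $\mathcal R'$,
$$\Lambda\le4T\operatorname{Reg}_K^*\operatorname{rng}J+2H^2\gamma^T.\tag{7}$$
In the episodic case $\rho$ vanishes at the sink, so the last term is absent for $T=n$.

*Rounding.* Take an optimal solution and set $b=\theta\ell$ and $V=2\theta W$. For every action $a$,
$$V(x)\ge2b(x)+\gamma\,\mathbb E[V(x')\mid x,a].$$
By Markov's inequality, the ball $\{y\in X_s:\rho(x,y)\le b(x)\}$ has $o$-mass strictly greater than $1-1/\theta=K/(K'+1)$. So at most $K'$ of these balls can be pairwise disjoint.

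Scan $X_s$ in increasing order of $V-b$. Select a point if its ball is disjoint from the balls of all previously selected points. A selected point represents itself. Every other point is represented by an earlier selected point whose ball meets its own.

If $y$ represents $x$, then $\rho(x,y)\le b(x)+b(y)$ and $V(y)-b(y)\le V(x)-b(x)$. Hence, for every action $a$,
$$\rho(x,y)+\gamma\,\mathbb E[V(y')\mid y,a]\le b(x)+V(y)-b(y)\le V(x).\tag{8}$$

*The machine.* Build the machine of Section 3.3 from these representatives, with product states in place of histories. It has at most $K'$ states. Under every policy $\pi$, summing (8) along the process (2) gives
$$\sum_t\gamma^t\,\mathbb E_\pi\,\rho(x_t,y_t)\le\mathbb E\,V(x_0)=2\theta\Lambda.$$

Let $J_x^\circ=J_x-J_x(\pi_{\rm ref})$. Then $|J_x^\circ-J_y^\circ|\le\rho(x,y)$ at every policy. Write $\pi_t$ for the continuation of $\pi$ after $h_t$. By the definition of advantage,
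$$J^\circ_{y_t}(\pi_t)=\mathbb E_\pi\big[A(y_t,a_t)+\gamma J^\circ_{x_{t+1}}(\pi_{t+1})\,\big|\,h_t\big].$$
Let $\hat J$ be the return of the new machine. Iterating this identity yields
$$J(\pi)-J(\pi_{\rm ref})-\hat J(\pi)=\sum_t\gamma^t\,\mathbb E_\pi\big[J^\circ_{x_t}(\pi_t)-J^\circ_{y_t}(\pi_t)\big].$$
Therefore $\operatorname{rng}(J-\hat J)\le4\theta\Lambda$. Lemma 4 gives $\operatorname{Reg}(\mathcal R)\le8\theta\Lambda/\operatorname{rng}J$, and (7) completes the proof. □

## C HARDNESS RESULTS

### C.1 Proof of Theorem 3(a)

For every fixed $k\ge3$ and $\zeta>0$, minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\zeta$ (Dinur et al., 2005).

*Proof.* Take a $(K+1)$-uniform hypergraph with $N$ vertices, none isolated, and minimum cover size $\tau$. An episode has three steps.

1. The environment moves to a uniformly random vertex $v$.
2. The agent chooses a hyperedge $e$ containing $v$, and the environment moves to state $e$. Any other action leads to a default hyperedge containing $v$.
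3. The agent names a vertex, and the environment enters the sink. The target pays one if the named vertex is $v$.

The target only has to store $v$, and $\operatorname{rng}J=\gamma^2$.

*A cover gives a good machine.* In each hyperedge $e$, pick a vertex $v_e$ from a minimum cover. On entering $e$, the machine stores which of the other $K$ vertices it saw, treating $v_e$ as one of them. It pays one if the stored vertex is named.

This reward is wrong only if $v$ is in the cover, and then by at most one. So $\operatorname{rng}(J-J')\le2\gamma^2\tau/N$. Lemma 4 gives $\operatorname{Reg}_K^*\le4\tau/N$.

*A machine gives a cover.* Take any $K$-state machine, scaled by any $\lambda\ge0$, with return $J'$. For each hyperedge, two of its vertices lead to the same machine state. The target's continuation returns after these two histories differ by a function of range two. At one of them, therefore, $\operatorname{rng}(J_{h_2}-J'_{h_2})\ge1$.

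The vertices from which such a history can be reached form a cover. Apply (6) to a policy that reaches such a history whenever it can. We obtain $\operatorname{rng}(J-J')\ge\gamma^2\tau/N$. By Lemma 4, every $K$-state machine has regret at least $\tau/(2N)$.

An $\alpha$-approximate machine has $D\le8\alpha\tau/N$. Its optimal scale is computable by linear programming, and the cover just described then has size at most $8\alpha\tau$. Since $8\alpha<K=k-1$, finding such a machine is NP-hard. □

### C.2 Proof of Theorem 3(b)

For every $\zeta>0$, the chromatic number of an $N$-vertex graph is NP-hard to approximate within $N^{1-\zeta}$ (Zuckerman, 2007).

*Proof.* Take a graph with $N$ vertices, nonempty edge set $E$ and chromatic number $\chi$. The environment first enters a uniformly random state $(v,e)$ with $v\in e\in E$, and this state has label $v$. The agent's two actions select an endpoint $w$ of $e$ and lead to a state with label $(e,w)$. The next step enters the sink.

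The target is a label machine that stores $v$ and pays one if $w=v$. The reference policy is uniform.

*A colouring gives a machine.* Store the colour of $v$, and pay one if $w$ has that colour. This $\chi$-state label machine reproduces the target's rewards.

*A machine gives a colouring.* Colour each vertex $v$ by the state that a label machine reaches after reading $v$. Suppose both endpoints $v,v'$ of an edge $e$ receive the same colour. The machine then has equal advantages at $(v,e)$ and $(v',e)$, while the target's advantages there are opposite.

These two states carry a fraction $1/|E|$ of the target's squared norm. Since $|z-z'|^2+|z+z'|^2\ge2|z|^2$, the STARM distance is at least $|E|^{-1/2}>1/N$. So every label machine at distance at most $1/N$ yields a proper colouring.

Run the supposed algorithm with $\varepsilon=1/N$ for $K=1,\dots,N$, and keep the smallest proper colouring found. It uses at most $\min(\chi^p,N)\le N^{1-1/p}\chi$ colours. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □
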